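# The Price of Homogeneous Proposals for Metropolis Algorithms on Product Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For product targets with widely different scales, Bédard found that Gaussian proposals with a common variance can reach an impasse, and concluded that inhomogeneous proposals are then needed. We determine what homogeneous proposals can achieve when their whole distribution is optimized. The target is $\prod_j\theta_jf(\theta_jx_j)$ with $\theta_1\ge\dots\ge\theta_d$, where $(\log f)'$ is Lipschitz and $f$ decreases at least at an exponential rate in its tails. Over symmetric *iid* increments, and also over exchangeable ones, the best relaxation time has exact order
$$N=d+\sum_{j<d}j\min\{1,\log(\theta_j/\theta_{j+1})\}.$$
For Bédard's scaling vectors $N=O(d)$, which matches the best inhomogeneous proposal. When $N/d\to\infty$, the *iid* proposals that asymptotically maximize the smallest standardized mean squared jump have acceptance rate tending to $1/e$. If the scales are also finely spaced, in a Lindeberg sense, the same rate is optimal for the spectral gap, and the best *iid* relaxation time is asymptotic to $eN/\gamma(f)$, where $\gamma(f)=1$ for normal $f$.

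Keywords: Optimal scaling, spectral gap, lower bound, exchangeable increments, Markov chain Monte Carlo

## 1 Introduction

This paper concerns the best performance available to a random walk Metropolis algorithm that treats all components of its target alike. A user who does not know which components are narrow and which are wide is led to such an algorithm, and would like to know what this ignorance costs.

Roberts, Gelman and Gilks [15] showed that for Gaussian proposals and smooth *iid* targets, the asymptotically optimal acceptance rate (AOAR) is 0.234. Bédard [2, 3] gave each component its own dimension-dependent scale. She showed in [3] that a few narrow components can alter the AOAR and dictate the time scale of the whole chain. When they are narrow enough, her optimization of a common proposal variance reaches an impasse, and she regards a separate variance for each group of components as a necessity.

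Later work has quantified the polynomial cost of unequal scales. For standard deviations $j^{-\kappa}$, Beskos, Roberts and Stuart [4] find that homogeneous Gaussian proposals have complexity $d^{2\kappa+1}$. Narrow ridges in fixed dimension are treated in [5], and explicit spectral gaps for Gaussian proposals in [1]. Livingstone and Zanella [12] and Grazzi, Livingstone and Riou-Durand [10] show that the gaps of several algorithms, including ones with random step sizes, decay only polynomially in a scale mismatch. Partial updates and non-Gaussian increments were studied by Neal and Roberts [13, 14], and Kamatani [11] gave lower bounds over general increments for heavy-tailed targets. To our knowledge, the optimum over all homogeneous proposals for unequal scales has not been determined.

We determine it for product targets satisfying the smoothness and tail conditions of Section 2.1. Theorem 1 gives its order for every dimension and every scaling vector. The cost of homogeneity is at most logarithmic in the ratio of the extreme scales, and it is bounded in the model of [3]. Theorem 2 shows that whenever this cost diverges, the AOAR of *iid* increments is $1/e$ for a mean squared jump criterion. For finely spaced scales, Theorem 3 proves the same for the spectral gap and gives the exact constant. For a normal target with standard deviations $j^{-\kappa}$, $\kappa>0$, our results give the following.

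| Symmetric increments allowed | Best relaxation time |
|---|---|
| spherically symmetric | at least $c\,d^{2\kappa+1}$ |
| *iid* | $\sim e\kappa\,d\log d$, with AOAR $1/e$ |
| exchangeable | $\sim\kappa\,d\log d$ |
| arbitrary | of order $d$ |

Our proposals spread their step sizes uniformly on a logarithmic scale. That idea is not new: such steps are optimal for blind search on a line [8], and related ones are used in sampling software [6]. The value $1/e$ has also appeared before, for Cauchy increments on *iid* targets with bounded support [14]. What we add are the lower bounds over all homogeneous proposals and the estimates that match them.

Section 2 describes the model, Sections 3 and 4 state the results, and Section 5 discusses their limits. The theorems are proved in Appendix A, using the lemmas of Appendix B and the auxiliary results of Appendix C.

## 2 The Sampling Problem

### 2.1 The Target Distribution

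The target density is
$$\pi(x)=\prod_{j=1}^d\theta_jf(\theta_jx_j),\qquad\theta_1\ge\dots\ge\theta_d>0,$$
so the first component is the narrowest. The $\theta_j$ may depend on $d$ in any way. Throughout, $f=e^{-U}$ is a fixed density with $U\in C^1(\mathbf R)$ and
$$U'\text{ is }L\text{-Lipschitz},\qquad\liminf_{|x|\to\infty}\operatorname{sign}(x)\,U'(x)>0.\tag{1}$$
The first condition is assumed in [3], and the second is an addition. The density may be asymmetric or multimodal.

We summarize the scaling vector by
$$w_j=\min\{1,\log(\theta_j/\theta_{j+1})\}\ \ (j<d),\qquad w_d=1,\qquad N=\sum_{j=1}^djw_j=\sum_{k=1}^d\sum_{j\ge k}w_j.$$
Roughly, $\sum_{j\ge k}w_j$ counts the orders of magnitude occupied by components at least as wide as the $k$th. We have
$$d\le N\le d\,\{1+\log(\theta_1/\theta_d)\},\qquad\Big(\sum_jw_j\Big)^2\le2N.\tag{2}$$

### 2.2 The Algorithm and Its Proposal Distribution

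From the state $x$, the algorithm proposes $x+z$ and accepts with probability $1\wedge\pi(x+z)/\pi(x)$. The increment $z$ has a fixed law $\mu$, invariant under $z\mapsto-z$. The average acceptance rate and the Dirichlet form are
$$a(\mu)=\iint\pi(x)\wedge\pi(x+z)\,dx\,\mu(dz),$$
$$\mathcal E_\mu(F)=\frac12\iint\{\pi(x)\wedge\pi(x+z)\}\{F(x+z)-F(x)\}^2\,dx\,\mu(dz).$$
Atoms are allowed, and a zero increment counts as accepted.

We use two measures of efficiency:
$$\operatorname{Gap}(\mu)=\inf_F\frac{\mathcal E_\mu(F)}{\operatorname{Var}_\pi F},\qquad\upsilon(\mu)=\min_j\frac{\mathcal E_\mu(x_j)}{\operatorname{Var}_\pi x_j}\ge\operatorname{Gap}(\mu).$$
The second is half the smallest standardized mean squared jump of a component. It is the finite-dimensional counterpart of the speed measure of the slowest component.

Let $T_{\rm all}$, $T_{\rm ex}$, $T_{\rm iid}$ and $T_{\rm sph}$ be the infima of the relaxation time $1/\operatorname{Gap}(\mu)$ over all, exchangeable, *iid* and spherically symmetric laws $\mu$, respectively. The homogeneous proposals $N(0,\sigma^2I_d)$ of [3] belong to all four classes.

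The optimizing law may depend on the scaling vector. An exchangeable law, however, cannot use the information of which scale belongs to which component. Since $\operatorname{Gap}$ is concave in $\mu$, averaging over permutations shows that $T_{\rm ex}$ is also the minimax relaxation time when the labels of the components are unknown.

## 3 Optimal Homogeneous Proposals

### 3.1 Leaving the Impasse

**Theorem 1.** *Under (1), there are $c,C>0$ depending only on $f$ such that, for every $d$ and every scaling vector,*
$$cd\le T_{\rm all}\le Cd,\qquad cN\le T_{\rm ex}\le T_{\rm iid}\le CN.$$
*Moreover, $\upsilon(\mu)\le C/N$ for every exchangeable $\mu$.*

In the model of [3, Section 2.1], the number of distinct scaling terms is bounded, so $N=O(d)$. Under (1), *iid* increments therefore match the order of the best inhomogeneous proposal, however narrow some components are. At the other extreme, $\theta_j=2^{-j}$ gives $N\asymp d^2$, and every exchangeable proposal loses a factor of order $d$.

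The upper bound uses the following proposal. Given a measure $\nu$ on $(0,\infty)$ with total mass $|\nu|\le1/p$, let $\mu[p,\nu]$ have *iid* symmetric components such that $|z_j|$ has law $p\nu+(1-p|\nu|)\delta_0$. For $R\ge1$, let
$$\nu_R(dz)=\frac{dz}z\quad\text{restricted to}\quad\bigcup_j\,[e^{-R}/\theta_j,\ e^R/\theta_j].$$
In large dimensions we take $\mu[1/N,\nu_R]$ with $R$ large and fixed.

### 3.2 A New AOAR

We now suppose that the cost of homogeneity diverges. Let $\sigma_f^2$ be the variance of $f$, and put
$$A(t)=\int f(x)\wedge f(x+t)\,dx,\qquad\psi(t)=\frac{t^2A(t)}{2\sigma_f^2},\qquad b(t)=1\wedge t^2.$$
For finite measures $\nu$ on $(0,\infty)$, define
$$S(\nu)=\sum_k\int b(\theta_kz)\,\nu(dz),\qquad M=\inf\Big\{S(\nu):\int\psi(\theta_jz)\,\nu(dz)\ge1\text{ for all }j\Big\}.\tag{3}$$

**Theorem 2.** *Assume (1), and let $d\to\infty$ with $N/d\to\infty$. Then $M\asymp N$ and*
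$$\sup_{\mu\ iid}\upsilon(\mu)\sim\frac1{eM}.$$
*Every sequence of iid laws with $\upsilon(\mu_d)\sim1/(eM)$ satisfies $a(\mu_d)\to1/e$.*

The mechanism is as follows. A step that suits a wide component causes a rejection when it falls on a much narrower one. The number of such accidents in one proposal is nearly Poisson, with some mean $H$, and the supply of useful steps is proportional to $H$. Efficiency is thus proportional to $He^{-H}$, which is largest when $e^{-H}=1/e$.

For the spectral gap we assume that the scales are finely spaced, in the sense that
$$\frac1N\sum_{j:\,w_j>\zeta}jw_j\longrightarrow0\quad\text{for every }\zeta>0.\tag{4}$$
Since $w_d=1$, this implies $N/d\to\infty$. For $g\in L^2(f)$, let
$$D_t(g)=\frac12\int\{f(x)\wedge f(x+t)\}\{g(x+t)-g(x)\}^2dx,$$
$$\mathcal D(g)=\int_0^\infty D_t(g)\,\frac{dt}t,\qquad\gamma=\gamma(f)=\inf_{\operatorname{Var}_fg=1}\mathcal D(g).$$

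**Theorem 3.** *Assume (1) and (4). Then $0<\gamma<\infty$ and*
$$T_{\rm iid}\sim eN/\gamma.$$
*Every sequence of iid laws with $\operatorname{Gap}(\mu_d)\sim1/T_{\rm iid}$ satisfies $a(\mu_d)\to1/e$. If $f$ is normal, then $\gamma=1$.*

**Remark 1.** If (4) holds and consecutive scaling terms have bounded ratios, then $N\sim\sum_j\log(\theta_j/\theta_d)$. For a normal target with diagonal covariance $\Sigma$, Theorem 3 then reads
$$T_{\rm iid}\sim\frac e2\log\det\big(\lambda_{\max}(\Sigma)\,\Sigma^{-1}\big).$$

## 4 Extensions to Dependent Increments

Under (4), dependence between exchangeable increments gains at most a factor $e$, and this factor can be attained.

**Theorem 4.** *Assume (1) and (4). Then $T_{\rm ex}\ge(1-o(1))N/\gamma$. If also $N\sim d\sum_jw_j$, then $T_{\rm ex}\sim N/\gamma$.*

Spherical symmetry is much more costly.

**Theorem 5.** *Under (1), there is $c>0$ depending only on $f$ such that, for every $d\ge2$ and every scaling vector,*
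$$T_{\rm sph}\ge c\,\theta_d^{-2}\Big(\sum_{i<j}\theta_i^2\theta_j^2\Big)^{1/2}.$$

Consider the model of [3], normalized so that $\theta_d=1$ and $\theta_1^2\asymp d^{\lambda_1}$. Suppose that two components have the narrowest order, or that Condition (6) of that paper holds. Then Theorem 5 gives $T_{\rm sph}\ge cd^{\lambda_1}$, so no spherical proposal improves on the time scale found there. For the normal example with variances $(d^{-2},1,\dots,1)$ in [3, Section 4], we get $T_{\rm sph}\ge cd^{3/2}$, whereas $T_{\rm iid}\asymp d$.

For $\theta_j=(d+1-j)^\kappa$, we have $\sum_jw_j=\kappa\log d+O(1)$ and $N=\kappa d\log d+O(d)$. Only boundedly many $w_j$ exceed a given $\zeta$, so (4) holds. This gives the table in Section 1.

## 5 Discussion

For targets satisfying (1), the impasse in [3] comes from the Gaussian shape of the proposal. Homogeneity itself costs a factor of order $N/d$. When that factor diverges, optimizing the shape of *iid* increments restores an AOAR that depends neither on $f$ nor on the scales.

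There are three limitations. First, the narrow directions must be coordinate directions. The proposals constructed here are not rotation invariant, so the diagonalization of correlated normal targets used in [3] does not carry over to them. Second, for the spectral gap we prove the exact constant and the rate $1/e$ only under (4). Third, when $N/d$ stays bounded we determine the optimal order, but neither the constant nor the AOAR.

## Appendix A. Proofs of the Theorems

Constants $c,C$ may change from line to line and never depend on $d$. Asymptotic lemmas apply equally along subsequences.

Let $\omega(t)=t^2\wedge t^{-2}$, and let $\rho(t)=\exp\{-c(t^2\wedge|t|)\}$ be the function in Proposition C.1. Put $P_j=\prod_{k\ne j}\rho(\theta_kz_k)$. We have $t^2\rho(t)\le C\omega(t)$ and $\omega\le b\le C(1-\rho^{1/2})$. Also, $\sum_k(1-r_k)\prod_{i\ne k}r_i\le1$ for any $r_i\in[0,1]$. Hence
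$$\sum_kb(\theta_kz_k)P_k\le\sum_kb(\theta_kz_k)P_k^{1/2}\le C.\tag{A.1}$$

Let $\mathcal G$ be the set of Lipschitz functions $g$ with $\operatorname{Var}_fg=1$. Write $\upsilon_j^g$ for $\mathcal E_\mu$ evaluated at $x\mapsto g(\theta_jx_j)$, so that $\upsilon_j^g\ge\operatorname{Gap}(\mu)$. With $\delta=U(x+t)-U(x)$ and $0\le\eta\le1/2$, set
$$\psi_\eta^g(t)=\frac12\int\{f(x)\wedge f(x+t)\}\{g(x+t)-g(x)\}^2\{1-(\eta-|\delta|)_+\}\,dx.$$
This function is even, continuous, not identically zero, and at most $C\omega$. For $g_0(x)=x/\sigma_f$, we have $\psi_0^{g_0}=\psi$ and $\min_j\upsilon_j^{g_0}=\upsilon$. We write $I(\varphi)=\int_0^\infty\varphi(t)\,dt/t$.

Call a measure $\nu$ on $(0,\infty)$ *$C$-regular* if $\nu[z,ez]\le C$ for all $z$. Summing over such intervals gives, for $\theta>0$, $R\ge0$ and $K\ge1$,
$$\int_{|\log\theta z|\ge R}\omega(\theta z)\,d\nu\le C'e^{-2R},\qquad\int_{\theta z\le K}(1\wedge\theta z)\,d\nu\le C'(1+\log K).\tag{A.2}$$

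Finally, let $\ell_j=\min\{2R,\log(\theta_j/\theta_{j+1})\}\le2Rw_j$. Then
$$|\nu_R|=2R+\sum_{j<d}\ell_j\le2R\sqrt{2N},\qquad H_R:=\sum_k\nu_R(\theta_kz>1)=Rd+\sum_{j<d}j\ell_j\le2RN.\tag{A.3}$$
Since $\ell_j=w_j$ whenever $w_j<1$, Condition (4) gives $H_R\sim N$ for each fixed $R$.

### Proof of Theorem 1

*Lower bounds.* Lemma B.1 gives $\upsilon_j^{g_0}\le C\,\mathrm E[\omega(\theta_jz_j)P_j]$. Summing over $j$ and using (A.1), we get $d\,\upsilon(\mu)\le C$ for every $\mu$.

If $\mu$ is exchangeable, then (B.2), Proposition C.2(a) and (A.1) give
$$N\upsilon(\mu)\le\sum_k\sum_{j\ge k}w_j\upsilon_j^{g_0}\le C\sum_k\mathrm E\Big[P_k\sum_{j\ge k}w_j\omega(\theta_jz_k)\Big]\le C\,\mathrm E\sum_kb(\theta_kz_k)P_k\le C.$$

*Upper bounds.* Fix $R$ with $\gamma_R>0$, as provided by Lemma B.5. We use the Efron–Stein inequality [9], $\operatorname{Var}F\le\sum_j\mathrm E\operatorname{Var}(F\mid x_k,\,k\ne j)$.

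Updating one uniformly chosen component $j$ by $\pm t/\theta_j$, with $\log t$ uniform on $[-R,R]$, then has gap at least $\gamma_R/(2Rd)$. This bounds $T_{\rm all}$.

Lemma B.4 with $\epsilon=1/2$ holds along every sequence of scaling vectors. So there are $c$ and $d_0$ such that $\operatorname{Gap}(\mu[1/N,\nu_R])\ge c/N$ for all $d\ge d_0$ and all scaling vectors. For $d<d_0$, use $\mu[p,\nu_R]$ with $p=1/(2|\nu_R|)\ge1/(4Rd)$. Keeping only the moves that alter one component gives a gap of at least $2^{1-d}p\gamma_R\ge c$. □

### Proof of Theorem 2

If $\nu$ is feasible in (3), Proposition C.2(a) gives $N\le\sum_jjw_j\int\psi(\theta_jz)\,d\nu\le CS(\nu)$. A fixed multiple of $\nu_1$ is feasible, and $S(\nu_1)\le H_1+d\le3N$. Thus $M\asymp N$.

*Attaining the bound.* Apply Lemma B.2, with $K=1$, to a feasible measure with $S\le M+1$. This gives a feasible $C$-regular measure with $S\le M+o(N)$. Let $\nu$ be its restriction to the support of $\nu_R$. By (A.2) and (A.3),
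$$\int\psi(\theta_jz)\,d\nu\ge1-Ce^{-2R},\qquad|\nu|=O(\sqrt N).$$
Use the proposal $\mu[p,\nu]$ with $p=1/M$. The numbers $1-\mathrm EA(\theta_kz_k)$ are at most $p|\nu|=o(1)$. By Proposition C.1 and (A.2), their sum is at most $p\{S(\nu)+Cd\}\le1+o(1)$. A minimum of two products is at least the product of the minima, so
$$\upsilon_j^{g_0}\ge p\int\psi(\theta_jz)\,d\nu\ \prod_{k\ne j}\mathrm EA(\theta_kz_k)\ge\frac{1-Ce^{-2R}-o(1)}{eM}.$$
Now let $R\to\infty$.

*Optimality.* Take *iid* laws with $\liminf N\upsilon(\mu_d)>0$, and pass to a subsequence on which $a(\mu_d)\to a$. Apply Lemma B.3 with $g=g_0$ and $\epsilon\le1/2$, obtaining $\eta$ and $\nu'$. By (A.2), there is a fixed $R$ such that the range $|\log\theta_jz|\le R$ contributes at least $1/4$ to $\int\psi_\eta^{g_0}(\theta_jz)\,d\nu'$.

For each $t$ there is an $x$ with $f(x)=f(x+t)$. Hence, if $\eta>0$, the continuous function $\psi-\psi_\eta^{g_0}$ is strictly positive on $[e^{-R},e^R]$. It follows that
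$$\int\psi(\theta_jz)\,d\nu'\ge1-\epsilon+c'\quad\text{for all }j,$$
where $c'\ge0$ is independent of $\epsilon$ and $d$, and $c'>0$ if $a\ne1/e$. By the definition of $M$,
$$(1-\epsilon+c')M\le S(\nu')\le\frac1{e\,\upsilon(\mu_d)}+\epsilon N.$$
Letting $\epsilon\to0$ gives $\limsup eM\upsilon(\mu_d)\le1/(1+c')$. This proves the upper bound, and shows that it can be attained only when $a=1/e$. □

### Proof of Theorem 3

Under (4), Lemma B.4 gives $\liminf N/T_{\rm iid}\ge\gamma_Re^{-1-2\epsilon}$. By Lemma B.5, $\liminf N/T_{\rm iid}\ge\gamma/e>0$.

Conversely, take *iid* laws with $\liminf N\operatorname{Gap}(\mu_d)>0$, and a subsequence on which $a(\mu_d)\to a$. Fix $g\in\mathcal G$ and $\epsilon\in(0,1)$, and take $\eta$ and $\nu'$ from Lemma B.3. By both parts of Proposition C.2, there is $\zeta>0$ such that
$$\sum_{j\ge k,\ w_j\le\zeta}w_j\psi_\eta^g(\theta_jz)\le\{I(\psi_\eta^g)+\epsilon\}\mathbf 1_{\theta_kz>1}+Cb(\theta_kz)\mathbf 1_{\theta_kz\le1}.$$
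Integrate against $\nu'$ and sum over $k$. Condition (4) and (A.2) give
$$(1-\epsilon)(1-o(1))N\le\{I(\psi_\eta^g)+\epsilon\}\Big\{\frac1{e\operatorname{Gap}(\mu_d)}+\epsilon N\Big\}+Cd.$$
Let $\epsilon\to0$. Since $\eta$ depends only on $a$, we obtain
$$\limsup eN\operatorname{Gap}(\mu_d)\le\inf_{g\in\mathcal G}I(\psi_\eta^g).$$
By Lemma B.5, the right side is at most $\gamma$, and is strictly smaller if $a\ne1/e$. The normal case is Proposition C.3. □

### Proof of Theorem 4

Fix $g\in\mathcal G$, $\epsilon\in(0,1)$ and $R\ge1$. In (B.1), use the first bound when $P_j\ge\epsilon$ and the second otherwise. By (B.2), for every $k\le j$,
$$\operatorname{Gap}(\mu)\le\mathrm E[\psi_0^g(\theta_jz_k)\mathbf 1_{P_k\ge\epsilon}]+C\sqrt\epsilon\,\mathrm E[\omega(\theta_jz_k)P_k^{1/2}].$$
Take $\zeta$ from Proposition C.2(b) for $\psi_0^g$. Multiply by $w_j$ and sum over the pairs $k\le j$ with $w_j\le\zeta$ and $\theta_j\le e^{-R}\theta_k$. The last restriction removes weight at most $d(R+1)$, so by (4) the total weight is $(1-o(1))N$. The second terms contribute at most $C\sqrt\epsilon$, by Proposition C.2(a) and (A.1).

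For fixed $k$, the sum of $w_j\psi_0^g(\theta_jz_k)$ over these $j$ is at most $\mathcal D(g)+\epsilon$. It is also at most $Ce^{-2R}\theta_k^2z_k^2$. Choose $K\ge1$ with $\rho(K)<\epsilon$. If some $P_k\ge\epsilon$, then at most one index $i$ has $\theta_i|z_i|>K$, and $\sum_ib(\theta_iz_i)\le1+C\log(1/\epsilon)$. Use the first estimate for that index and the second for all the others. This gives
$$\limsup N/T_{\rm ex}\le\mathcal D(g)+\epsilon+C\sqrt\epsilon+C_\epsilon e^{-2R}.$$
Let $R\to\infty$, then $\epsilon\to0$, and minimize over $g$ using Lemma B.5.

For the converse, update one uniformly chosen component by $\pm z$, where $z$ has law $\nu_R/|\nu_R|$. This proposal is exchangeable, and has gap at least $\gamma_R/(d|\nu_R|)$ by the Efron–Stein inequality. If $N\sim d\sum_jw_j$, then (A.3) gives
$$d|\nu_R|\le H_R+Rd+2R\Big(d\sum_jw_j-N\Big)=(1+o(1))N.$$
Let $R\to\infty$. □

### Proof of Theorem 5

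By linearity in $\mu$, it suffices to bound $\upsilon_d^{g_0}$ when $z$ is uniform on a sphere of radius $r$. Write $z=r\xi/|\xi|$ with $\xi\sim N(0,I_d)$, and let $\sigma=r/\sqrt d$. On the event $|\xi|^2\le d$ we have $\rho(\theta_kz_k)\le\rho(\sigma\theta_k\xi_k)$. Moreover, $|\xi|$ is independent of $z$, and $\mathrm E[|\xi|^2/d;\,|\xi|^2\le d]=\mathrm P(\chi^2_{d+2}\le d)\ge c$. So (B.1) gives
$$\upsilon_d^{g_0}\le C\theta_d^2\,\mathrm E\Big[z_d^2\prod_k\rho(\theta_kz_k)\Big]\le C\theta_d^2\sigma^2\,\mathrm E\Big[\xi_d^2\prod_k\rho(\sigma\theta_k\xi_k)\Big].$$
Deleting $\xi_d^2$ can only increase the last expectation, because $\rho$ decreases in $|t|$.

Next, $\mathrm E\rho(s\xi_1)$ is at most $1-cs^2$ for $s\le1$, and at most $\min\{1-c,C/s\}$ for $s\ge1$. It is therefore at most $(1+c's^2)^{-1/2}$ for some $c'>0$. The result follows from
$$\prod_k(1+c'\sigma^2\theta_k^2)\ge c'^2\sigma^4\sum_{i<j}\theta_i^2\theta_j^2.\qquad\square$$

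## Appendix B. Lemmas

### The Speed of One Component

For a given increment $z$ and $u,u'>0$, put
$$W_j(u,u')=\int\Big\{u\prod_{k\ne j}f(x_k)\Big\}\wedge\Big\{u'\prod_{k\ne j}f(x_k+\theta_kz_k)\Big\}\prod_{k\ne j}dx_k.$$

**Lemma B.1.** *For $g\in\mathcal G$,*
$$\upsilon_j^g=\frac12\,\mathrm E\int\{g(x+\theta_jz_j)-g(x)\}^2\,W_j\big(f(x),f(x+\theta_jz_j)\big)\,dx,$$
*where*
$$W_j(u,u')\le\min\big\{u\wedge u',\ \sqrt{uu'}\,P_j,\ (u\vee u')W_j(1,1)\big\}.\tag{B.1}$$
*In particular, $\upsilon_j^g\le C\,\mathrm E[\omega(\theta_jz_j)P_j]$. If $\mu$ is exchangeable, $k\le j$, $h\ge0$, and $\Psi\ge0$ is nondecreasing, then*
$$\mathrm E[h(z_j)\Psi(P_j)]\le\mathrm E[h(z_k)\Psi(P_k)].\tag{B.2}$$

*Proof.* The identity is a change of variables, and the first and third bounds are immediate. For the second, bound the minimum by the geometric mean and use Proposition C.1. A further use of that proposition, with $t^2\rho(t)\le C\omega(t)$, gives the bound on $\upsilon_j^g$.

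For (B.2) with $k<j$, exchange $z_j$ and $z_k$. The factor $\rho(\theta_kz_k)$ of $P_j$ becomes $\rho(\theta_kz_j)\le\rho(\theta_jz_j)$, so $P_j$ becomes a quantity no larger than $P_k$. □

### Regularizing the Step Sizes

**Lemma B.2.** *For each $C_0\ge1$ there is $C$ with the following property. Every finite measure $\nu$ on $(0,\infty)$ admits a finite $C$-regular measure $\nu'$ such that:*

*(i) if $0\le\varphi\le C_0\omega$ and $I(\varphi\omega)\ge1/C_0$, then $\int\varphi(\theta z)\,d\nu'\ge1\wedge\int\varphi(\theta z)\,d\nu$ for all $\theta>0$;*

*(ii) for every $K\ge1$,*
$$S(\nu')\le\sum_k\nu(\theta_kz>K)+C\sqrt{d\,S(\nu)}+Cd(1+\log K).$$

*Proof.* Call a cell $[e^i,e^{i+1})$ heavy if its mass exceeds $B=(2eC_0^2)^2$. Split $\nu=\nu_{\rm l}+\nu_{\rm h}$ into its light and heavy cells, and define
$$\Omega(z)=\int\omega(z'/z)\,\nu_{\rm h}(dz'),\qquad\nu'(dz)=\nu_{\rm l}(dz)+C_0^2\{1\wedge\Omega(z)\}\frac{dz}z.$$
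This measure is finite and $(2B+C_0^2)$-regular.

Since $\omega(s/t)\ge\omega(s)\omega(t)$, we have $\Omega(t/\theta)\ge\omega(t)\Omega(1/\theta)$. The integral of $\varphi(\theta z)$ against the added part of $\nu'$ is therefore at least
$$C_0\{1\wedge\Omega(1/\theta)\}\ge1\wedge\int\varphi(\theta z)\,d\nu_{\rm h}.$$
This proves (i).

To bound the added mass above $1/\theta$, use $1\wedge\Omega\le\sqrt\Omega$ and the subadditivity of the square root. A heavy cell of mass $m$ lying wholly above $1/\theta$ contributes at most $e^2m\,\omega(e^i/z)$ to $\Omega(z)$. As $I(\sqrt\omega)=2$, it accounts for added mass at most $2eC_0^2\sqrt m\le m$. The remaining heavy cells lie in $(0,e/\theta)$, and together contribute at most $e^2(\theta z)^{-2}\int b(\theta z')\,\nu(dz')$ to $\Omega(z)$. Consequently,
$$\nu'(\theta z>1)\le\nu(\theta z>1)+eC_0^2\Big\{\int b(\theta z)\,d\nu\Big\}^{1/2}.$$
Take $\theta=\theta_k/K$, sum over $k$, and use the Cauchy–Schwarz inequality. The ranges $\theta_kz\le K$ are covered by (A.2), which gives (ii). □

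### Independent Increments and the Acceptance Rate

**Lemma B.3.** *Let $N/d\to\infty$ and $g\in\mathcal G$. Let $\mu_d$ be iid laws such that $a(\mu_d)\to a$ and $v=\min_j\upsilon_j^g$ satisfies $\liminf Nv>0$. There is $\eta\in[0,1/2]$, depending only on $a$ and positive unless $a=1/e$, and there is a constant $C$, such that the following holds. For every $\epsilon>0$ and all large $d$, some finite $C$-regular $\nu'$ satisfies*
$$\min_j\int\psi_\eta^g(\theta_jz)\,d\nu'\ge1-\epsilon,\qquad S(\nu')\le\frac1{ev}+\epsilon N.$$

*Proof.* Let $q$ be the law of $|z_1|$ restricted to $(0,\infty)$, and let $s_k=\int b(\theta_kz)\,dq$. By independence and Lemma B.1,
$$v\le C\prod_{k\ne j}(1-cs_k)\int\omega(\theta_jz)\,dq\le Ce^{-cS(q)}\int\omega(\theta_jz)\,dq.$$
Summing with weights $jw_j$ and using Proposition C.2(a) gives $Nv\le CS(q)e^{-cS(q)}$. Hence $S(q)\le S_0$ for some constant $S_0$ and all large $d$. Since $s_k$ decreases in $k$, we also have $s_j\le S_0/j$.

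Let $\epsilon$ be small, choose $K\ge1$ with $\rho(K)\le\epsilon$, and put $H=\sum_kq(\theta_kz>K)\le S_0$. Splitting according to whether some $\theta_k|z_k|$ exceeds $K$ gives
$$a(\mu_d)\le e^{-H}+\epsilon.\tag{B.3}$$
Let $j_0=\lceil\sqrt{N/d}\,\rceil$. Uniformly in $j>j_0$ we have $s_j\to0$. Proposition C.1 then gives $\mathrm EA(\theta_jz_j)\ge1-C\sqrt{s_j}\to1$. Since $a(\mu_d)\ge\mathrm EA(\theta_jz_j)\,\mathrm EW_j(1,1)$, it follows that $\mathrm EW_j(1,1)\le a+o(1)$. With $\delta=\log(u/u')$, the same splitting and (B.1) yield
$$\mathrm EW_j(u,u')\le(u\wedge u')\{e^{-H}+o(1)\}+\epsilon\sqrt{uu'},\tag{B.4}$$
$$\mathrm EW_j(u,u')\le(u\wedge u')\,e^{|\delta|}\{a+o(1)\}.\tag{B.5}$$

If $a=1/e$, put $\eta=0$. Otherwise let $a'=(a+1/e)/2$, and choose $\eta\in(0,1/2]$ so that $a'\log(1/a')\le(1-\eta)/e$. If $a<1/e$, require also that $ae^\eta<a'$. We claim that, for large $d$ and $j>j_0$,
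$$e(H+\epsilon)\,\mathrm EW_j(u,u')\le\{1-(\eta-|\delta|)_+\}(u\wedge u')+C\epsilon\sqrt{uu'}.\tag{B.6}$$
The error terms are absorbed in the last summand because $H\le S_0$. The main term is handled in three cases.

- If $|\delta|\ge\eta$, use (B.4) and $He^{-H}\le1/e$.
- If $|\delta|<\eta$ and $a<1/e$, use (B.4), (B.5) and $H\min\{e^{-H},a'\}\le a'\log(1/a')$.
- If $|\delta|<\eta$ and $a>1/e$, take $\epsilon<a-a'$. Then (B.3) gives $H\le\log(1/a')<1$, so $He^{-H}\le a'\log(1/a')$, and (B.4) applies.

Since $W_j$ is independent of $z_j$, Lemma B.1 and (B.6) give
$$e(H+\epsilon)v\le\int\varphi(\theta_jz)\,dq\quad(j>j_0),\qquad\text{where }\varphi=\psi_\eta^g+C\epsilon\,\omega.$$
Choose $t_0>0$ with $\psi_\eta^g(t_0)>0$, and set
$$\nu=\frac q{e(H+\epsilon)v}+\frac1{\psi_\eta^g(t_0)}\sum_{j\le j_0}\delta_{t_0/\theta_j}.$$
Then $\int\varphi(\theta_jz)\,d\nu\ge1$ for every $j$. As $j_0d=o(N)$, we also have $S(\nu)=O(N)$ and $\sum_k\nu(\theta_kz>K)\le1/(ev)+o(N)$.

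Apply Lemma B.2, with $C_0$ chosen independently of $\epsilon\le1$. It gives a $C$-regular $\nu'$ with $S(\nu')\le1/(ev)+o(N)$. By (A.2), $\int\psi_\eta^g(\theta_jz)\,d\nu'\ge1-C'\epsilon$ for all $j$. Renaming $\epsilon$ completes the proof. □

### The Gap of the Log-Uniform Proposal

Define $\gamma_R$ like $\gamma$, but with the integral in $\mathcal D$ restricted to $[e^{-R},e^R]$. An *iid* proposal may move many components at once, so its single-component moves do not suffice to bound the gap. We compare it instead with a chain that accepts each component separately, and treat the region where this comparison fails by a drift argument.

**Lemma B.4.** *Fix $R\ge1$ with $\gamma_R>0$, and $\epsilon\in(0,1)$. There is $C_*=C_*(f,R,\epsilon)$ such that, along any sequence of scaling vectors with $d\to\infty$,*
$$\operatorname{Gap}(\mu[1/N,\nu_R])\ge(1-o(1))\frac{\gamma_R}N\exp\Big\{-\frac{H_R}N-2\epsilon-\frac{C_*d}N\Big\}.$$

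*Proof.* Put $p=1/N$, and rescale the components so that $\pi=f^{\otimes d}$. The increments $t_j$ are independent and symmetric. On $(0,\infty)$, $|t_j|$ has law $pm_j$, where $m_j(dt)\le dt/t$ with equality on $[e^{-R},e^R]$.

Each $t_j$ is nonzero with probability $s=p|\nu_R|$, which tends to $0$ by (A.3). We assume $s\le1/2$. The numbers $h_j=\mathrm P(|t_j|>1)$ have sum $pH_R\le2R$, and $pd\le1$.

Let $K=64/\epsilon$ and $c_0=\epsilon e^{-4R}/32$. Choose $G\ge1$ so that $e^{-G+LK/2}\le c_0/4$, and define
$$Y_j(x_j)=m_j\{t\le1:t|U'(x_j)|\ge G\},\qquad Y(x)=\sum_jY_j(x_j),\qquad y_0=\epsilon N.$$
Each $Y_j$ is a 1-Lipschitz function of $|U'(x_j)|$, and hence is $L$-Lipschitz.

Fix $F$ with mean $0$ and variance $1$, and let $Q(y)=\int_{Y\ge y}F^2\,d\pi$. We may assume $\mathcal E(F)\le p\gamma_R$, since otherwise $F$ already satisfies the required bound. All estimates below are uniform in such $F$.

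*Step 1: $Q(y_0)=O(p)$.* Suppose $Y(x)\ge y_0/2$. Condition on the event that all $|t_j|\le1$, which has probability at least $e^{-4R}$. The increments remain independent and symmetric.

With conditional probability at least $1-e^{-pY(x)}\ge\epsilon/4$, some $|t_jU'(x_j)|$ is at least $G$. Given the absolute values, with probability at least $1/4$ that term is negative and the other terms have a nonpositive sum. Also, $\sum_j|t_j|$ has conditional mean at most $2pd\le2$, so it exceeds $K$ with probability at most $\epsilon/32$. Thus, with unconditional probability at least $c_0$,
$$\max_j|t_j|\le1,\qquad\sum_j|t_j|\le K,\qquad\sum_jt_jU'(x_j)\le-G.$$
For such increments, Taylor's formula gives $\pi(x)\le(c_0/4)\pi(x+t)$, and we have $Y(x+t)\ge Y(x)-LK$.

Integrate $F(x)^2\le2\{F(x+t)-F(x)\}^2+2F(x+t)^2$ over these increments and over $\{Y\ge y\}$. This gives
$$c_0Q(y)\le4\mathcal E(F)+\frac{c_0}2Q(y-LK)\qquad(y\ge y_0/2).$$
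Iterating $n=\lfloor y_0/(2LK)\rfloor$ times, we obtain $Q(y_0)\le8\mathcal E(F)/c_0+2^{-n}=O(p)$.

*Step 2: the comparison chain.* Let $\mathsf P$ be the Metropolis kernel. Let $\widetilde{\mathsf P}=\bigotimes_j\mathsf P_j$, where $\mathsf P_j$ is the one-dimensional Metropolis kernel with increment $t_j$. Each $\mathsf P_j$ has gap at least $p\gamma_R$, and is a nonnegative operator because it stays put with probability at least $1/2$. Hence $\widetilde{\mathsf P}$ has gap at least $p\gamma_R$.

The rejection probability of $\mathsf P_j$ satisfies
$$r_j(x_j)\le h_j+p\int_0^1\min\{1,\ t|U'(x_j)|+Lt^2/2\}\,m_j(dt)\le h_j+pY_j(x_j)+pC_*,$$
with $C_*=1+\log G+L/4$.

Let $\mathsf A_j$ be the part of $\mathsf P_j$ made of accepted proposals. It has an atom of size $1-s$ at the current point, so $\mathsf P_j\le\{1+r_j/(1-s)\}\mathsf A_j$. Moreover $\bigotimes_j\mathsf A_j\le\mathsf P$, because $\prod_j(1\wedge u_j)\le1\wedge\prod_ju_j$. Therefore
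$$\pi(dx)\widetilde{\mathsf P}(x,dx')\le\Lambda\,\pi(dx)\mathsf P(x,dx'),\qquad\Lambda=\exp\Big\{\frac{pH_R+2\epsilon+C_*pd}{1-s}\Big\},\tag{B.7}$$
wherever $Y(x)\le2y_0$. By reversibility, it also holds wherever $Y(x')\le2y_0$.

*Step 3: localization.* Let $\chi=1\wedge(2-Y/y_0)_+$. Since $\|F-\chi F\|^2\le Q(y_0)$, Step 1 gives $\operatorname{Var}(\chi F)\to1$. For a pair of states labelled so that $Y(x')\le Y(x)$,
$$|(\chi F)(x')-(\chi F)(x)|\le\chi(x')|F(x')-F(x)|+|F(x)|\{\chi(x')-\chi(x)\}.$$
The first term vanishes unless (B.7) applies. The second vanishes unless $Y(x)\ge y_0$, and in that case
$$0\le\chi(x')-\chi(x)\le1\wedge\frac{2\{Y(x)-Y(x')\}}{Y(x)}.$$
Under $\widetilde{\mathsf P}(x,\cdot)$ each component moves with probability at most $s$, so $\{Y(x)-Y(x')\}_+$ has mean at most $sY(x)$. Writing $\widetilde{\mathcal E}$ for the Dirichlet form of $\widetilde{\mathsf P}$, Minkowski's inequality gives
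$$\sqrt{p\gamma_R\operatorname{Var}(\chi F)}\le\widetilde{\mathcal E}(\chi F)^{1/2}\le\sqrt{\Lambda\,\mathcal E(F)}+\sqrt{2sQ(y_0)}.$$
The last term is $o(\sqrt p)$, so $\mathcal E(F)\ge(1-o(1))p\gamma_R/\Lambda$. The exponent in $\Lambda$ is bounded and $s\to0$, which proves the lemma. □

### The Constant $\gamma$

**Lemma B.5.** *We have $0<\gamma<\infty$ and $\gamma_R\uparrow\gamma$. Moreover, $\inf_{g\in\mathcal G}I(\psi_\eta^g)\le\gamma$, with strict inequality if $\eta>0$.*

*Proof.* First, $\gamma\le I(\psi)<\infty$. Choose $g_n$ with mean $0$ and variance $1$ such that $\int_{e^{-n}}^{e^n}D_t(g_n)\,dt/t\le\gamma_n+1/n$. We show that $(g_n)$ is precompact in $L^2(f)$.

By (1), there are $x_0$ and $\beta>0$ such that $f(x)\le e^{-\beta t}f(x-t)$ for $t>0$ and $x\ge x_0+t$. Comparing $g_n(x)$ with $g_n(x-t)$ gives
$$\int_{x\ge x_0+t}g_n^2f\le4D_t(g_n)+2e^{-\beta t}.$$
Average over $t\in[T,T^2]$ with respect to $dt/t$. For large $n$, this bounds $\int_{x\ge x_0+T^2}g_n^2f$ by $C/\log T+2e^{-\beta T}$. The left tail is treated in the same way.

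Next, let $\chi$ be Lipschitz with compact support, and put $G_n=\chi g_n$. Since $f$ is bounded below on compact sets, $\int\{G_n(x+t)-G_n(x)\}^2dx\le C\{D_t(g_n)+t^2\}$ for $t\le1$. For $|\xi|\ge T>1$ we have $\int_{1/T}^1(1-\cos t\xi)\,dt/t\ge\log T-2$. By Plancherel's theorem,
$$\int_{|\xi|\ge T}|\widehat G_n|^2\le\frac C{\log T-2}\qquad(n\ge\log T>2).$$
The Kolmogorov–Riesz criterion and the tail estimate now give precompactness.

Let $g_*$ be a limit point. It has variance $1$. Each truncated form is continuous on $L^2(f)$, so monotone convergence gives $\gamma\le\mathcal D(g_*)\le\lim\gamma_n\le\gamma$. Thus $\gamma_R\uparrow\gamma=\mathcal D(g_*)$, which is positive because $g_*$ is not constant.

We next approximate $g_*$ by Lipschitz functions in the norm $\{\|g\|_{L^2(f)}^2+\mathcal D(g)\}^{1/2}$. By dominated convergence, we may first truncate its values, and then multiply it by 1-Lipschitz compactly supported cutoffs increasing to $1$. The second operation uses $\mathcal D(g_0)<\infty$. On functions supported in a fixed compact set, the squared norm is equivalent to $\int|\widehat g(\xi)|^2\log(2+|\xi|)\,d\xi$, so mollification converges. After normalization, the approximants lie in $\mathcal G$.

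Finally,
$$I(\psi_\eta^g)=\mathcal D(g)-\frac14\iint\{f(x)\wedge f(y)\}\,(\eta-|U(x)-U(y)|)_+\frac{\{g(x)-g(y)\}^2}{|x-y|}\,dx\,dy.$$
Both terms are continuous in the above norm. If $\eta>0$, the weight in the double integral is positive near the diagonal, so that integral is positive at the nonconstant function $g_*$. □

## Appendix C. Auxiliary Results

**Proposition C.1.** *There are $c,C>0$ such that, for all $t$,*
$$\int\sqrt{f(x)f(x+t)}\,dx\le\rho(t):=e^{-c(t^2\wedge|t|)},\qquad1-A(t)\le1\wedge C|t|.$$

*Proof.* Call the integral $h(t)$. By (1), $f(x)\le Ce^{-\beta|x|}$, so $h$ decays exponentially. It is continuous, and smaller than $1$ for $t\ne0$. By Fatou's lemma, $\liminf_{t\to0}\{1-h(t)\}/t^2\ge\frac12\int\{(\sqrt f)'\}^2>0$. These facts give the first bound. The second follows from
$$1-A(t)=\frac12\int|f(x+t)-f(x)|\,dx\le\frac{|t|}2\int|U'|f.\qquad\square$$

**Proposition C.2.** *(a) For all $k$ and $z$, $\sum_{j\ge k}w_j\omega(\theta_jz)\le e^2b(\theta_kz)$.*

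*(b) Let $\varphi$ be even and continuous with $0\le\varphi\le C\omega$, and let $\epsilon>0$. There is $\zeta>0$ such that $\sum_{j:\,w_j\le\zeta}w_j\varphi(\theta_jz)\le I(\varphi)+\epsilon$ for all $z$ and all scaling vectors.*

*Proof.* The intervals $[\log\theta_j-w_j,\log\theta_j]$ have disjoint interiors. For $u$ in the $j$th interval, $\omega(\theta_jz)\le e^2\omega(e^uz)$. So the sum in (a) is at most $e^2\int_0^{\theta_k|z|}\omega(t)\,dt/t\le e^2b(\theta_kz)$.

In the same way, the sum in (b) is at most $\int_{\mathbf R}\sup_{0\le r\le\zeta}\varphi(e^{u+r})\,du$. This tends to $I(\varphi)$ as $\zeta\to0$, by dominated convergence. □

The last result combines Tuck's identity for Legendre polynomials [16] with a case of the maximal correlation bound of Dembo, Kagan and Shepp [7]. We include short proofs of both.

**Proposition C.3.** *If $f$ is normal, then $\gamma=1$.*

*Proof.* The constant $\gamma$ is unchanged by affine changes of variable, so take $f$ standard normal. With $J_u=\{f>u\}$,
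$$\mathcal D(g)=\int_0^\infty\frac14\iint_{J_u^2}\frac{\{g(x)-g(y)\}^2}{|x-y|}\,dx\,dy\,du.$$
The inner form belongs to the symmetric operator $g\mapsto\frac12\int_{J_u}\{g(x)-g(y)\}|x-y|^{-1}dy$. This operator sends $x^n$ to $(1+\frac12+\dots+\frac1n)x^n$ plus terms of lower degree. The Legendre polynomials of $J_u$ are therefore eigenfunctions, with eigenvalues $0,1,\frac32,\dots$.

Split $g=g_{\rm o}+g_{\rm e}$ into odd and even parts, and let $(X_1,V)$ be uniform under the graph of $f$. Applying Bessel's inequality on each symmetric interval $J_u$ and integrating over $u$ gives
$$\mathcal D(g)\ge\operatorname{Var}g_{\rm o}+\tfrac32\,\mathrm E\operatorname{Var}\{g_{\rm e}(X_1)\mid V\}.$$
We can write $-2\log(\sqrt{2\pi}\,V)=X_1^2+X_2^2+X_3^2$ with independent standard normal $X_i$. By symmetry,
$$\mathrm E\{g_{\rm e}(X_1)\mid V\}=\mathrm E\Big\{\tfrac13\sum_{i=1}^3g_{\rm e}(X_i)\,\Big|\,V\Big\},$$
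and this has variance at most $\frac13\operatorname{Var}g_{\rm e}$. Hence $\mathcal D(g)\ge\operatorname{Var}g_{\rm o}+\operatorname{Var}g_{\rm e}=\operatorname{Var}g$, with equality for $g(x)=x$. □
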